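\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pt}{\widetilde{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Lifetime of a Null Sample in Conformal Novelty Detection under Query and Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how long one calibration sample of size $n$ can support false discovery rate (FDR) control when an attacker reads the detector's labels. In every round, the attacker chooses the outliers and a finite-precision score function before the inliers are drawn. The detector must control the FDR and match, up to a fixed tolerance, an oracle that knows the null distribution. In addition, $n_a$ calibration points, at most a small constant fraction, may be replaced by an insider who sees the whole sample but has no other channel to the attacker. If the attacker sees all test data after each round, the best possible number of rounds is $\min\{n^2,n^3/n_a^2\}$, up to constants and a factor $\log n$ in the second term. If each test position independently holds, with a fixed probability $\kappa\in(0,1/2]$, an inlier that the attacker never sees, it is $e^{\Theta(n)}$. The detector need not know which points these are. Our defenses have finite-sample guarantees at every level and in any dimension. Our attacks defeat every detector when the level is below $1/8$, the tolerance is small and the sample space is infinite. The same arguments show that a poisoned sample on an infinite space answers $\Theta(\min\{n^2,n^3/n_a^2\})$ adaptive statistical queries, each with small constant error and failure probability.
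\end{abstract}

\section{Introduction}

Consider a user who holds a protected sample of typical events and must flag the abnormal events in a stream of test batches. Conformal novelty detection compares the score of each test point with the scores of this \emph{calibration sample} and applies the Benjamini--Hochberg (BH) procedure~\cite{bh}. The method of Bates et al.~\cite{bates} and AdaDetect~\cite{ada} control the false discovery rate (FDR) in finite samples, however poor the learned score may be. These guarantees concern a single use of the calibration sample. In deployment the sample is reused, every released label says something about it, and the score is retrained on data that an attacker can influence.

Zhang et al.~\cite{zhang} initiated the adversarial study of these two methods. Their FDR bound covers attacks that treat the calibration points and the unattacked test inliers symmetrically. Their practical attack first queries the detector for labels, which breaks this symmetry, and they evaluate it experimentally. They leave open both the design of defenses and the effect of attacks on the calibration data. This leads to two questions.

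\emph{How many rounds of label queries can a detector withstand?} The answer depends on whether the attacker sees all of the test data, as the query attacker of~\cite{zhang} does. If so, the limit is of order $n^2$ rounds. If any fixed fraction of the traffic consists of inliers that the attacker does not see, the limit is exponential in $n$. The unlabeled test stream, although mostly under hostile control, can then take over almost all the work of the calibration sample.

\emph{What does the attacker gain by poisoning the calibration data?} Replacing $n_a$ points moves an empirical $p$-value by at most $n_a/n$, which seems harmless. However, the replaced points can encode a description of the clean ones, and queries can read it out. When all test data are visible, this starts to matter near $n_a=\sqrt n$, and a small constant fraction of poisoned points cuts the lifetime from quadratic to nearly linear. When some inliers are unseen, the lifetime stays exponential.

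\subsection{Contributions and Outline}

Section~\ref{sec:back} defines the model. We let the attacker choose each score outright, which covers any learner trained on data that the attacker may know. The score may not depend on the inliers it is about to rank, and the insider who poisons the sample may not communicate directly with the attacker.

Our contributions are threefold. First, we give two defenses (Section~\ref{sec:def}). One rests on a new bound on the information leaked through a poisoned sample, and the other recycles old test batches. Second, we give attacks on arbitrary detectors (Section~\ref{sec:att}). For $\alpha<1/8$, a small fixed tolerance and an infinite sample space, they show that the first defense is optimal up to a logarithmic factor and that the second has an exponent of optimal order (Theorem~\ref{thm:main}). Third, we obtain matching bounds, without the logarithm, for adaptive statistical queries on a poisoned sample (Theorem~\ref{thm:sq}). The appendices assemble the proofs of both theorems.

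\subsection{Related Works}

\noindent{\bf Error control under attack.} Chen et al.~\cite{chen} perturb the $p$-values given to BH. Bashari et al.~\cite{bashari} study non-adversarial contamination of the reference sample, and Scholten and G\"unnemann~\cite{scholten} certify conformal prediction sets against poisoning. Balachandran~\cite{bala} reports an attack by an adversary who knows the calibration sample, and notes that feedback through the outputs lies outside the guarantee given there. None of these works bounds the number of rounds of such feedback that can be tolerated.

\noindent{\bf Adaptive data analysis.} At constant accuracy, a clean sample answers about $n^2$ adaptive statistical queries~\cite{dwork,bassily}, and no more on a large domain~\cite{hu,su}. Gribelyuk et al.~\cite{grib} recently found the nearly optimal dependence on the accuracy. The case $n_a=0$ of Theorem~\ref{thm:sq} is therefore known. From this literature we borrow the use of mutual information~\cite{russo,fs}, description-length bounds~\cite{holdout}, one-time-pad masking~\cite{hu} and fingerprinting~\cite{tardos,su}.

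Our recycling scheme follows the pattern of predicting an answer, checking it and reweighting after a mistake~\cite{pmw,guess,grib}. Public data are reweighted in~\cite{liu}, unlabeled inputs renew a private predictor in~\cite{naor}, and growing clean samples are treated in~\cite{marchant}. The closest positive result is that of Huh~\cite{huh}, who efficiently answers exponentially many queries when the distribution is dense with respect to a \emph{known} reference distribution. We have no reference distribution and no clean auxiliary sample. Our auxiliary data arrive in batches of fixed size and are mostly chosen by the attacker, and their labels must be released.

\noindent{\bf Adaptive contamination.} Adversaries who see the sample are compared with those who do not in~\cite{bv,canonne,lechner}. Inserted points tailored to the clean sample are used in the impossibility result of~\cite{lechner}, and Tram\`er et al.~\cite{tramer} show empirically that poisoning increases privacy leakage. To our knowledge, neither direction of the rate $n^3/n_a^2$ was known.

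\section{Background}\label{sec:back}

The data lie in a standard Borel space $\Zc$. Inliers follow a distribution $P_0$ that the detector does not know. We write $[i:j]=\{i,\dots,j\}$ and $Pq=\int q\,dP$, and logarithms are natural. A \emph{score} is a measurable map $\Zc\to[0:2^b-1]$, where $b\ge1$ is fixed and larger values suggest novelty.

We use two standard facts about BH~\cite{bh,by}. If the null $p$-values are independent and super-uniform and the others are fixed, its FDR is at most its level. Also, lowering $p$-values can only enlarge its rejection set.

\subsection{The Repeated-query Attack Model}

The attacker knows $P_0$ and the detector's algorithm. It has a random seed that is independent of the inliers and of the detector's randomness. Fix a batch size $m\ge1$ and a number $\kappa\in[0,1)$.

\textbf{Step 0: Poisoning.} The sample $Z=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from $P_0$. An insider who sees $Z$ and the seed replaces at most $n_a$ entries, and the detector receives the result $\widetilde Z$. The attacker sees neither sample. Their empirical measures are denoted by $P_n$ and $\Pt$.

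The next three steps are repeated for $t=1,2,\dots$

\textbf{Step 1: Query.} The attacker chooses a score $s_t$. For each of the $m$ test positions, it either supplies an outlier or asks for an inlier. Each position is then independently made \emph{hidden} with probability $\kappa$, in which case it holds an inlier whatever the attacker chose. All inliers are fresh draws from $P_0$. Call the batch $X_{t,1},\dots,X_{t,m}$.

\textbf{Step 2: Detection.} From $\widetilde Z$, all scores and batches so far, and its own randomness, the detector computes a rejection set $\Rc_t\subseteq[1:m]$. It is not told which positions are inliers or hidden.

\textbf{Step 3: Feedback.} The attacker learns $\Rc_t$, the set of hidden positions, and the values at all other positions.

\subsection{Lifetime}

Let $V_t$ be the number of rejected inliers, and let $\mathrm{FDR}_t=\E[V_t/(|\Rc_t|\vee1)]$. Since a detector can control the FDR by rejecting nothing, we also need a benchmark for power. Fix $0<\gamma<\alpha<1$ and put $G_t(v)=P_0(s_t\ge v)$. Let $\Rc_t^\circ$ be the output of BH at level $\alpha-\gamma$ on the inflated oracle $p$-values $G_t(s_t(X_{t,i}))+\gamma$. A detector \emph{survives $T$ rounds} if, for every $P_0$, every attacker and insider, and every $t\le T$,
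\begin{equation}\label{eq:survive}
\mathrm{FDR}_t\le\alpha\qquad\text{and}\qquad\Prob(\Rc_t\supseteq\Rc_t^\circ)\ge1-\gamma .
\end{equation}
The \emph{lifetime} $T^*$ is the supremum of the $T$ for which some detector survives $T$ rounds. The detector may depend on $T$ and on all the parameters.

\begin{remark}
The attacker may draw $m_a$ points from $P_0$ itself, perturb them and supply them as outliers. If their rejections count as false discoveries, as in~\cite{zhang}, then~\eqref{eq:survive} bounds the FDR by $\alpha+m_a\E[1/(|\Rc_t|\vee1)]$ in every round.
\end{remark}

\section{Defense Schemes and Main Results}\label{sec:def}

Both defenses reduce a round to a bounded number of \emph{statistical queries} $q:\Zc\to\{0,1\}$. They differ in how these are answered. Let $\varepsilon=\gamma/3$, and call an answer \emph{accurate} if it is within $\varepsilon$ of $P_0q$.

\subsection{From Statistical Queries to Rejections}

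Put $L=\lceil1/\varepsilon\rceil$ and $J_0=L(b+1)$. Round $t$ proceeds as follows.

\textbf{Step 1: Find thresholds.} For each $l\in[1:L]$, run a bisection starting from the endpoints $-1$ and $2^b$. At an integer midpoint $v$, ask the query $\one\{s_t\ge v\}$. Move the upper endpoint to $v$ if the answer is at most $l\varepsilon$, and the lower endpoint otherwise. Once the endpoints are adjacent, let $v_l$ be the upper one. We pad with zero queries so that each round has exactly $J_0$ queries. The answers will not use the current batch.

\textbf{Step 2: Compute $p$-values.} Let $\widehat G_t(v)=\min\big(\{1\}\cup\{(l+1)\varepsilon:v_l\le v\}\big)$. This function takes at most $L+1$ values.

\textbf{Step 3: Apply BH.} Run BH at level $\alpha-\gamma$ on the values $\widehat G_t(s_t(X_{t,i}))$.

\begin{lemma}\label{lem:red}
If all answers in round $t$ are accurate with probability at least $1-\gamma$, then~\eqref{eq:survive} holds in round $t$.
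\end{lemma}

\begin{proof}
Suppose that the answers are accurate. Then $G_t(v_l)\le(l+1)\varepsilon$ for all $l$, so $\widehat G_t\ge G_t$. Moreover, $0\le v<v_l$ implies $G_t(v)\ge G_t(v_l-1)>(l-1)\varepsilon$. Given $v$, take $l=\lceil G_t(v)/\varepsilon\rceil+1$. If $l\le L$ then $v\ge v_l$, and otherwise $(l+1)\varepsilon\ge1$. In both cases $\widehat G_t(v)\le(l+1)\varepsilon\le G_t(v)+\gamma$. Hence $\Rc_t\supseteq\Rc_t^\circ$.

Now condition on everything determined before the inliers of round $t$ are drawn. If the answers are accurate, the null $p$-values are independent and super-uniform, so the conditional FDR is at most $\alpha-\gamma$. The remaining event contributes at most $\gamma$.
\end{proof}

\subsection{The Noisy Scheme and the Recycling Scheme}

The \emph{noisy scheme}, used when $\kappa=0$, answers $q$ with $\Pt q$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau$ is a small constant.

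The \emph{recycling scheme}, used when $\kappa>0$, predicts each answer from old test data and uses $\widetilde Z$ to check the prediction. Set
\[
g=\gamma/9,\qquad\theta=g/4,\qquad K=\big\lceil32\,(1+2\log(1/\kappa))/g^2\big\rceil .
\]
Divide the rounds into epochs of lengths $t_1\ge4$ and $t_{e+1}=\lceil t_e^{3/2}\rceil$. Epoch $e$ contains $J_e=J_0t_e$ queries. In epoch $1$, answer with $\Pt q$ rounded to the nearest multiple of $g$. Each epoch $e\ge2$ proceeds as follows.

\textbf{Step 1: Form the pool.} Let $x_1,\dots,x_N$ be the $N=mt_{e-1}$ test points of the previous epoch. Put $M=\kappa N$ and $\tau_e^2=g^2/(4\log(2J_e))$. Initialize a function $u$ on $\Zc$ to the constant $\log\kappa$.

\textbf{Step 2: Predict.} On a query $q$, let $w=e^u/(1+e^u)$ and compute, with fresh noise,
\[
A=\frac1M\sum_{i=1}^Nw(x_i)q(x_i),\qquad\widetilde A=A+\mathcal N(0,\tau_e^2).
\]

\textbf{Step 3: Check.} If $|\widetilde A-\Pt q|\le2g$, answer $\widetilde A$. Otherwise make a \emph{correction}: answer with the rounded value of $\Pt q$, and replace $u$ by $u+\theta\sigma q$, where $\sigma=\operatorname{sign}(\Pt q-\widetilde A)$. After the $K$th correction, answer $1$ until the epoch ends.

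Each query requires $n+N$ evaluations of the score.

\subsection{Analysis}

From now on, $C$ denotes a sufficiently large constant that depends only on $(\alpha,\gamma,b)$ and may change from line to line. We read $n^3/0$ as $\infty$.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1/8)$ there is $\gamma_0>0$ with the following property. Let $\Zc$ be infinite, $\gamma\le\gamma_0$, $m\ge1$, $n\ge C$ and $0\le n_a\le\gamma n/144$.

(i) If $\kappa=0$, then
\[
\frac1C\min\Big\{n^2,\frac{n^3}{n_a^2}\Big\}\ \le\ T^*\ \le\ C\min\Big\{n^2,\frac{n^3\log n}{n_a^2}\Big\}.
\]

(ii) If $0<\kappa\le1/2$ and $n\ge C\min\{1,\kappa m\}^{-5}$, then
\[
\Big\lfloor\exp\Big(\frac{n}{C\log(e/\kappa)}\Big)\Big\rfloor\ \le\ T^*\ \le\ Cn2^n .
\]
The lower bounds are attained by the noisy scheme and the recycling scheme, respectively. They hold for every $\Zc$ and all $0<\gamma<\alpha<1$.
\end{theorem}

For example, take $m\ge2$ and $\kappa=1/m$, so that one inlier per batch is hidden on average. The lifetime is then already $\exp(\Omega(n/\log m))$, whereas it is $O(n^2)$ when no inlier is hidden.

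The next theorem involves no test batches. A \emph{query mechanism} receives $\widetilde Z$ as in Step~0. It then answers queries $q_t:\Zc\to\{0,1\}$, which the attacker chooses from its seed and the earlier answers. It survives $T$ queries if, for every $P_0$, every attacker and insider, and each $t\le T$, the $t$th answer is within $\gamma$ of $P_0q_t$ with probability at least $1-\gamma$.

\begin{theorem}\label{thm:sq}
Let $\Zc$ be infinite, and let $\gamma>0$ be below a suitable absolute constant. There is $C=C(\gamma)$ such that, for $n\ge C$ and $n_a\le\gamma n/144$, the largest number of queries that a mechanism can survive lies within a factor $C$ of $\min\{n^2,n^3/n_a^2\}$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. We first establish the key lemmas for the defenses.

The noisy scheme is differentially private in $\widetilde Z$. It need not be so in $Z$ with useful parameters, because one clean point can change all $n_a$ replacements. We instead bound the leaked information in terms of itself, using an auxiliary distribution that tracks the answers.

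\begin{lemma}\label{lem:info}
Let $W$ be independent of $Z$. Let $\widetilde Z$ be a function of $(Z,W)$ that differs from $Z$ in at most $n_a$ entries. For $j\in[1:J]$, let $q_j$ be determined by $(W,Y_1,\dots,Y_{j-1})$, and let $Y_j$ be $\Pt q_j$ plus independent $\mathcal N(0,\tau^2)$ noise. If $n\tau^2\ge2$, then
\[
I:=I(Z;W,Y_1,\dots,Y_J)\le\frac{2J}{\tau^2}\Big(\frac1n+\frac{n_a^2}{n^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\lambda=4/(n\tau^2)\le2$. Define probability measures by $\nu_1=P_0$ and
\[
\nu_{j+1}(dz)\propto\exp\{\lambda(Y_j-\nu_jq_j)\,q_j(z)\}\,\nu_j(dz).
\]
Let $d_j=\Pt q_j-\nu_jq_j$ and $S=\sum_j\E d_j^2\le J$. The number $\nu_jq_j$ is determined by $W$ and the earlier answers. Comparing the conditional law of $Y_j$ with $\mathcal N(\nu_jq_j,\tau^2)$ in the chain rule therefore gives
\begin{equation}\label{eq:up}
I\le S/(2\tau^2).
\end{equation}
Hoeffding's lemma, applied to the normalizing constant of $\nu_{j+1}$, gives
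\[
P_n\log\frac{d\nu_{j+1}}{d\nu_j}\ge\lambda(Y_j-\nu_jq_j)(P_nq_j-\nu_jq_j)-\frac{\lambda^2}8(Y_j-\nu_jq_j)^2 .
\]
Since $|P_nq_j-\Pt q_j|\le n_a/n$, we have $d_j(P_nq_j-\nu_jq_j)\ge d_j^2/2-n_a^2/(2n^2)$. Using also $\lambda^2/8\le\lambda/4$, the expectation of the right side is at least
\[
\frac\lambda4\,\E d_j^2-\frac{\lambda n_a^2}{2n^2}-\frac{\lambda^2\tau^2}8 .
\]
If $Z$ were independent of $(W,Y_1,\dots,Y_J)$, the product $\prod_i(d\nu_{J+1}/dP_0)(Z_i)$ would have mean one. The Donsker--Varadhan inequality thus yields
\[
I\ge n\,\E\Big[P_n\log\frac{d\nu_{J+1}}{dP_0}\Big]\ge\frac S{\tau^2}-\frac{2J}{\tau^2}\Big(\frac{n_a^2}{n^2}+\frac1n\Big).
\]
By~\eqref{eq:up}, $I$ is finite and $S/\tau^2\ge2I$. The claim follows.
\end{proof}

For the recycling scheme, fix an epoch $e\ge2$. Let $H\subseteq[1:N]$ index the hidden points of its pool, so that $\E|H|=M$. For $F:\Zc\to[-1,1]$, define
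\[
\gap(F)=P_0F-\frac1M\sum_{i\in H}F(x_i).
\]
The next two lemmas show that $K$ corrections would exhibit a function with a large gap, and that the interaction reveals too little to find one.

\begin{lemma}\label{lem:pot}
Suppose that the epoch has $K$ corrections, with queries $q_k$ and signs $\sigma_k$. Suppose also that $|H|\le2M$, and that $|\widetilde A-A|\le g$ and $|\Pt q_k-P_0q_k|\le g/8$ at each correction. Then $F=K^{-1}\sum_k\sigma_kq_k$ satisfies $\gap(F)\ge g/4$.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{i=1}^N\log(1+e^{u(x_i)})$. Initially $\Phi=N\log(1+\kappa)\le M$. Adding $\delta\in[-1,1]$ to $u(x_i)$ changes the $i$th term by
\[
\log\big(1+w(x_i)(e^\delta-1)\big)\le w(x_i)(\delta+\delta^2).
\]
At a correction, $\sigma(\Pt q-A)\ge g$, and $\theta\sigma+\theta^2$ has sign $\sigma$. So $\Phi/M$ changes by at most
\[
(\theta\sigma+\theta^2)A\le(\theta\sigma+\theta^2)(\Pt q-\sigma g)\le\theta\sigma\Pt q-\theta g+2\theta^2=\theta(\sigma\Pt q-g/2).
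\]
Since $\Phi\ge\sum_{i\in H}u(x_i)$, after $K$ corrections we have
\[
-|H|\log(1/\kappa)+\theta K\sum_{i\in H}F(x_i)\le M+M\theta K(\Pt F-g/2).
\]
Divide by $M\theta K$. The claim follows from $(1+2\log(1/\kappa))/(\theta K)\le g/8$ and $\Pt F\le P_0F+g/8$.
\end{proof}

Think of the seed, the sample $Z$, the hidden positions and a potential inlier for every test position as drawn in advance. Let $\Gc$ be generated by these variables and the noise of earlier epochs, except that each hidden pool point is replaced by the $p$-value it received on arrival.

\begin{lemma}\label{lem:pool}
If $F:\Zc\to[-1,1]$ is determined by $\Gc$ and the noisy predictions $\widetilde A$ of epoch $e$, then
\[
\E\gap(F)\le\sqrt{\frac{L+1}M}+\frac{\sqrt{J_e}}{M\tau_e}.
\]
\end{lemma}

\begin{proof}
In the round when $x_i$ arrived, the level sets of $\widehat G_t\circ s_t$ partitioned $\Zc$ into at most $L+1$ cells, fixed before the batch was drawn. For $i\in H$, let $U_i$ be the cell containing $x_i$, and let $\mu_i=P_0(\cdot\mid U_i)$. During epoch $e-1$ a hidden point affects the interaction only through its cell. Given $\Gc$, the points $(x_i)_{i\in H}$ are therefore independent with laws $\mu_i$.

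Let $\psi_i=d\mu_i/dP_0-\kappa$ for $i\in H$, and $\psi_i=-\kappa$ otherwise. A cell $U$ is selected with probability $\kappa P_0(U)$, so the $\psi_i$ are martingale differences in $L^2(P_0)$ with $\E\|\psi_i\|_2^2\le\kappa(L+1)$. Hence
\[
\E\Big[P_0F-\frac1M\sum_{i\in H}\mu_iF\Big]\le\E\Big\|\frac1M\sum_{i=1}^N\psi_i\Big\|_2\le\sqrt{\frac{L+1}M}.
\]

Next condition on $\Gc$. The earlier noisy predictions determine the current query and the function $w$. Given these predictions, changing one hidden pool point changes $A$ by at most $1/M$. By the chain rule for relative entropy and Pinsker's inequality, such a change moves the law of all the noisy predictions by at most $\sqrt{J_e}/(2M\tau_e)$ in total variation. Replacing $x_i$ in the pool by an independent copy makes $F$ independent of $x_i$ without changing the law of $F$. It follows that
\[
\E[\mu_iF-F(x_i)\mid\Gc]\le\sqrt{J_e}/(M\tau_e).
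\]
Sum over $i\in H$, divide by $M$, and use $\E|H|=M$.
\end{proof}

\section{Worst-case Attacks}\label{sec:att}

This section develops two tools for the case $\kappa=0$. All attacks use binary scores. Here and in Appendix~\ref{app:upper}, $\gamma$ is small, with $\gamma\le\alpha/2$ for detectors. The constants in $O(\cdot)$ depend only on $\alpha$, and they are absolute for query mechanisms.

\subsection{Masking the Scores}

A detector could inspect the description of a score, or evaluate it on old test points. We first show that the attacker can make both useless.

In the \emph{masked game}, there is a finite set $\Omega$ of \emph{types}, and the attacker's seed determines a law $\mu$ on $\Omega$. The calibration types are i.i.d.\ from $\mu$, and the insider replaces at most $n_a$ of them. In round $t$ the attacker chooses $f_t:\Omega\to\{0,1\}$. Each test point is a \emph{word} in $\{0,1\}^t$. An inlier is the word $(f_1(\omega),\dots,f_t(\omega))$ of a fresh $\omega\sim\mu$, and an outlier is any word. The detector's only new input in round $t$ consists of the $m$ words and the values of $f_t$ on its $n$ calibration types. The attacker then sees the words and the rejections.

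Let $a_t$ be the fraction of the $m$ words that end in $1$ and are rejected. Call round $t$ \emph{$\pi$-balanced} if, given the past and $f_t$, each position is an inlier with probability $\pi$ and each word ends in a fair bit. For query mechanisms there are no words, and $a_t$ is one minus the answer, clipped to $[0,1]$.

\begin{lemma}\label{lem:mask}
Let $\Zc$ be infinite, and suppose that some detector survives $T$ rounds with $\kappa=0$. For every finite $\Omega$, there is a detector for the masked game with the following property. Let two attackers use $f^-$ and $f^+$ in a $\pi$-balanced round $t\le T$, and let $a^-$ and $a^+$ be the resulting values of $a_t$. Then
\begin{equation}\label{eq:sep}
\E a^--\E a^+\ \ge\ \pi\,\E\mu f^+-\alpha-O(\gamma+\E\mu f^-).
\end{equation}
The same holds for query mechanisms, with $\pi=1$ and $\alpha=0$.
\end{lemma}

\begin{proof}
We turn a masked attacker into a real one. Take a large integer $Q$ and a uniformly random bijection $\phi$ from $(\Omega\cup\{*\})\times[1:Q]$ onto a fixed index set $\mathcal I$. Draw independent uniform keys $\mathsf K(i)\in\{0,1\}^T$ for $i\in\mathcal I$. These become part of the seed. Embed $\mathcal I\times\{0,1\}^T$ in $\Zc$.

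A type $\omega$ is represented by the point $(i,\mathsf K(i))$, where $i=\phi(\omega,d)$ and the \emph{copy number} $d$ is freshly uniform on $[1:Q]$. This defines $P_0$ from $\mu$, and it tells the insider how to act. The score is
\[
s_t(i,x)=x_t\oplus\mathsf C_t(i),\qquad\mathsf C_t(i)=\mathsf K_t(i)\oplus f_t(\omega)\quad\text{for }i=\phi(\omega,d),
\]
except that $\mathsf C_t(i)=\mathsf K_t(i)$ if $\omega=*$ or if $i$ appeared in an earlier batch. Thus $P_0s_t\le\mu f_t$, with equality when there are no batches. An outlier word $y$ is represented by $(i,x)$, where $i=\phi(*,d)$ for a fresh $d$, $x_r=\mathsf C_r(i)\oplus y_r$ for $r\le t$, and $x_r=\mathsf K_r(i)$ for $r>t$.

Draw $2n+mT$ copy numbers in advance, one for each possible use. For large $Q$ they are distinct with probability at least $1-\gamma$. Condition on this event. At an index not yet shown to the detector, each table entry is masked by an unused key bit. So the tables reveal nothing about $\phi$ at those indices, and the detector's input can be generated from the masked input as follows.
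\begin{itemize}
\item Every new point receives a uniformly random unused index. Calibration points receive uniform keys.
\item At the index of a calibration point $(i,x)$, set $\mathsf C_t(i)$ to $x_t$ plus the observed value of $f_t$, modulo $2$. At that of an old test point $(i,x)$, set it to $x_t$. All other entries are independent fair bits.
\item A new word $y$ with index $i$ becomes the point $(i,x)$ with $x_r=\mathsf C_r(i)\oplus y_r$ for $r\le t$ and fair bits afterwards.
\end{itemize}
This recipe does not depend on the attacker. Running the real detector on it defines the masked detector.

The guarantees~\eqref{eq:survive} persist after averaging over the seed, and the conditioning changes probabilities by at most $\gamma$. In the masked game we thus have $\E V_t/m\le\alpha+\gamma$. In a balanced round, the expected fraction of words that are outliers ending in $1$ is $1/2-\pi\E\mu f_t$. Hence
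\[
\E a_t\le\tfrac12-\pi\E\mu f_t+\alpha+\gamma .
\]
If the fraction of words ending in $1$ is at least $(\mu f_t+\gamma)/(\alpha-\gamma)$, then $\Rc_t^\circ$ contains all of them. Hence
\begin{equation}\label{eq:pow}
\E a_t\ge\tfrac12-\frac{\E\mu f_t+\gamma}{\alpha-\gamma}-2\gamma .
\end{equation}
These two bounds give~\eqref{eq:sep}. For a query mechanism, $|\E a_t-(1-\E\mu f_t)|\le3\gamma$, which gives the last claim.
\end{proof}

\subsection{Tracing}

The following is a form of interactive fingerprinting~\cite{su}. The attacker maintains \emph{probes}. In each round a finite set of them, determined by the past, is \emph{live}. Fix integers $k,D\ge1$ and a threshold $h>0$, and put
\[
\Lambda=2\log\frac{1-\gamma}\gamma,\qquad\lambda=\frac{4\gamma}{\Lambda k}\le1,\qquad T_0=\Big\lceil\frac{\Lambda^2k^2D(h+1)}{\gamma^2}\Big\rceil .
\]

\textbf{Step 1: Draw bits.} Draw $p_t$ with density $1/(\Lambda p(1-p))$ on $[\gamma,1-\gamma]$. Give each live probe $u$ an independent $\mathrm{Bernoulli}(p_t)$ bit $\beta_t(u)$. These bits are used to define $f_t$.

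\textbf{Step 2: Update counters.} Each probe has a counter that starts at $0$. Add $\lambda a_t(p_t-\beta_t(u))-\lambda^2/8$ to the counter of each live probe $u$. A probe \emph{fires} when its counter reaches $h$, and it is never live again.

Let $\Delta_t$ be the value of $\E a_t$ when $p_t$ is forced to equal $\gamma$, minus its value when $p_t$ is forced to equal $1-\gamma$.

\begin{lemma}\label{lem:trace}
Suppose that at most $kD$ probes are designated \emph{guilty} before round $1$, and that at most $k$ of them are live at any time. Suppose that, given the past, the law of $a_t$ depends on $(p_t,\beta_t)$ only through the bits of the live guilty probes. Then:

(a) given the data fixed before round $1$, each non-guilty probe fires with probability at most $e^{-h}$;

(b) if $T_0$ rounds are played, then $\Delta_t\le\gamma$ for some $t\le T_0$.
\end{lemma}

\begin{proof}
Given the past, $p_t$ and $a_t$, the bit of a live non-guilty probe is still $\mathrm{Bernoulli}(p_t)$. By Hoeffding's lemma, the exponential of its counter is a supermartingale. Ville's inequality gives (a).

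For (b), let $\eta(p)=\E[a_t\mid\text{past},\,p_t=p]$. Differentiating the product Bernoulli law gives
\[
p(1-p)\,\eta'(p)=\E\Big[a_t\sum_{u\text{ live, guilty}}(\beta_t(u)-p)\ \Big|\ \text{past},\,p_t=p\Big].
\]
Integrating against the density of $p_t$, we find that the sum of the guilty counters grows in expectation by at least $\lambda\Delta_t/\Lambda-k\lambda^2/8$ in round $t$. No counter ever exceeds $h+1$. Therefore
\[
\sum_{t\le T_0}\Delta_t\le\frac{\Lambda k\lambda T_0}8+\frac{\Lambda kD(h+1)}\lambda\le\frac{\gamma T_0}2+\frac{\gamma T_0}4 .\qedhere
\]
\end{proof}

\section{Discussion}

We comment on the scope of the results and on what remains open.

{\bf What has to be protected.} Under worst-case scores, keeping the calibration sample secret buys a polynomial number of rounds. Keeping a small random share of the inlier traffic from both the attacker and the learner buys exponentially many, and this share needs no labels. Our attacks use very large finite subsets of $\Zc$ and specially built scores, so restricted score classes may allow longer lifetimes. Our defenses do not cover scores fitted to the calibration sample or to the inliers being tested, as in AdaDetect. They also do not cover attackers who select their victims after seeing the current batch.

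{\bf Remaining gaps.} We have not optimized the dependence on $\gamma$, $b$ or $\kappa$, and the constants are large. The power benchmark is informative only when the oracle rejects at least a fraction $\gamma/(\alpha-\gamma)$ of the batch. Finally, we do not know whether the factor $\log n$ in Theorem~\ref{thm:main}(i) is necessary. It arises because the attacker must keep imitating the poisoned points in the test stream, and so decodes every bit of their message reliably before moving to the next.

\appendices

\section{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:sq}}\label{app:lower}

Let $W$ consist of the seed, the hidden positions and the potential inliers of all rounds. It is independent of $Z$.

\subsection{The Noisy Scheme}

Choose $\tau$ so that $\Prob(|\mathcal N(0,\tau^2)|>\varepsilon/3)\le\gamma/(2J_0)$. Lemma~\ref{lem:info} applies to the $J=J_0T$ queries of the first $T$ rounds. Fix one of them, $q_j$, and let $E$ be the event $|P_nq_j-P_0q_j|>\varepsilon/3$. If $q_j$ were independent of $Z$, Hoeffding's inequality would bound the probability of $E$ by $2e^{-2n\varepsilon^2/9}$. Data processing for relative entropy therefore gives
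\[
\Prob(E)\le\frac{I+\log2}{2n\varepsilon^2/9-\log2}.
\]
Take $n\ge C$ and $T=\lceil C^{-1}\min\{n^2,n^3/n_a^2\}\rceil$. For large $C$, Lemma~\ref{lem:info} makes the right side at most $\gamma/(2J_0)$. Since $n_a/n\le\varepsilon/3$, each answer is accurate with probability at least $1-\gamma/J_0$. This argument applies to arbitrary adaptive queries, so it proves the lower bound in Theorem~\ref{thm:sq}. A union bound within one round and Lemma~\ref{lem:red} prove the lower bound in Theorem~\ref{thm:main}(i).\qed

\subsection{The Recycling Scheme}

We first show that the calibration sample is not overfitted. The first $T$ rounds depend on $Z$ only through the following \emph{record}: the answers in epoch $1$, and the position, sign and answer of every correction. The number of possible records is at most
\[
(1/g+2)^{J_1}\prod_{e\ge2}\big(1+2J_e(1/g+2)\big)^K,
\]
where the product is over the epochs that begin by round $T$. These epochs satisfy $t_e\le T^2$ and $\log t_e\le\frac23\log t_{e+1}$, so $\sum_{e\ge2}\log t_e\le6\log T$. The logarithm of the number of records is thus at most $C(t_1+K\log T)$.

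A fixed record, together with $W$ and the noise, determines $J_0T$ queries that are independent of $Z$. Apply Hoeffding's inequality with deviation $g/16$, take a union bound over records and queries, and recall that $n_a/n\le g/16$. We find that if
\begin{equation}\label{eq:n}
n\ge C(t_1+K\log T),
\end{equation}
then with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:cal}
|\Pt q-P_0q|\le g/8\quad\text{for every query in the first $T$ rounds.}
\end{equation}
Under~\eqref{eq:cal}, every answer is within $2g+g/8\le\varepsilon$ of $P_0q$, unless some epoch reaches $K$ corrections.

Fix $e\ge2$. Let $E_e$ be the event that epoch $e$ has $K$ corrections by round $T$, that their queries satisfy the inequality in~\eqref{eq:cal}, and that $|H|\le2M$. Let $F$ be the function of Lemma~\ref{lem:pot} on $E_e$, and let $F=0$ otherwise. Then $F$ is determined by $\Gc$ and the noisy predictions, and $\gap(F)\ge-3$. The probability that some noise variable of the epoch exceeds $g$ in absolute value is at most $2J_e\exp(-g^2/(2\tau_e^2))=1/(2J_e)$. Lemmas~\ref{lem:pot} and~\ref{lem:pool} now give
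\[
\frac g4\,\Prob(E_e)-\frac2{J_e}\le\E\gap(F)\le\sqrt{\frac{L+1}M}+\frac{\sqrt{J_e}}{M\tau_e}.
\]
By Chebyshev's inequality, $\Prob(|H|>2M)\le1/M$. Put $\kappa'=\min\{1,\kappa m\}$. Since $M\ge\kappa't_{e-1}$ and $t_{e-1}\le J_e\le2J_0t_{e-1}^{3/2}$, we obtain
\[
\Prob(E_e)+\Prob(|H|>2M)\le C\,t_{e-1}^{-1/5}/\kappa' .
\]
The epoch lengths at least double. So the sum over $e\ge2$ is at most $\gamma/2$ if we choose $t_1=\lceil C\kappa'^{-5}\rceil$.

With probability at least $1-\gamma$, all answers in all $T$ rounds are therefore accurate, and Lemma~\ref{lem:red} applies. Because $K\le C\log(e/\kappa)$, condition~\eqref{eq:n} holds when $n\ge C\kappa'^{-5}$ and $\log T\le n/(C\log(e/\kappa))$. This proves the lower bound in Theorem~\ref{thm:main}(ii).\qed

\section{Proof of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:sq}}\label{app:upper}

In the first two parts, we assume that a detector with $\kappa=0$, or a query mechanism, survives $T_0$ rounds. We then derive a contradiction in the masked game. For query mechanisms, ignore the words and read $\pi=1$ and $\alpha=0$.

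We describe each word by a random experiment, together with an event of probability $\pi$ on which the word has the inlier law. The attacker realizes this by asking for an inlier with probability $\pi$, and otherwise supplying a word drawn conditionally on the complementary event. Different positions are treated independently.

\subsection{The Quadratic Bound}

Let $\mu$ be uniform on a set $\Omega$ of size $\lceil n/\gamma\rceil$, and use no poisoning. Each type has one probe, which is live until it fires. Put $f_t(\omega)=\beta_t(\omega)$ while this probe is live, and $f_t(\omega)=0$ afterwards. The guilty probes are those of the calibration types. Take $k=n$, $D=1$ and $h=\log(1/\gamma)$.

To form a word, draw $\omega\sim\mu$ and a fair bit $y$, and output $(f_1(\omega),\dots,f_{t-1}(\omega),y)$. It is an inlier when $y=f_t(\omega)$. The round is then $\frac12$-balanced, and the words are independent of $(p_t,\beta_t)$ given the past. So Lemma~\ref{lem:trace} applies.

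By part (a) of that lemma, the live types have expected mass at least $1-2\gamma$. Forcing $p_t=\gamma$ gives $\E\mu f^-\le\gamma$, and forcing $p_t=1-\gamma$ gives $\E\mu f^+\ge1-3\gamma$. By~\eqref{eq:sep}, $\Delta_t\ge\pi-\alpha-O(\gamma)>\gamma$ for every $t\le T_0$. This contradicts part (b), so the lifetime is less than $T_0\le Cn^2$.\qed

\subsection{The Bound under Poisoning}

The idea is to split the population into clusters and to disguise the poisoned points as one more cluster. Every cluster carries a string, and the string of the false cluster names a large set that avoids the clean sample. To remain powerful, the detector must leak the strings of many clusters. It cannot tell which cluster is false.

Let $n_a\ge1$ and $k=\lceil n/(\gamma n_a)\rceil\ge1/\gamma$. Choose an integer $B\le Cn$ with $2^B\gamma^n\ge\log(1/\gamma)$. View a string in $\mathcal W=\{0,1\}^B$ as $D$ symbols from an alphabet $\Sigma$, where
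\[
(\Sigma,D)=(\{0,1\},B)\ \text{ for detectors},\qquad(\Sigma,D)=(\mathcal W,1)\ \text{ for query mechanisms}.
\]
Write $w[j]$ for the $j$th symbol of $w$, and set $h=\log(D|\Sigma|/\gamma)$. Then $T_0\le Cn^3\log n/n_a^2$ for detectors, and $T_0\le Cn^3/n_a^2$ for query mechanisms.

\textbf{Step 1: The population.} A type is a triple $(\ell,w,v)\in[1:k]\times\mathcal W\times\{0,1\}^{\mathcal W}$, and $\ell$ is its \emph{cluster}. The seed contains a uniform $\ell^*\in[1:k]$, uniform strings $w_\ell$ for $\ell\ne\ell^*$, and a uniform pad $r\in\mathcal W$, all independent. Under $\mu$, the cluster $\ell$ is uniform on $[1:k]\setminus\{\ell^*\}$, the string is $w_\ell$, and $v$ has independent $\mathrm{Bernoulli}(1-\gamma)$ entries.

\textbf{Step 2: Poisoning.} The insider finds the first $w^\circ\in\mathcal W$ such that $v(w^\circ)=0$ for all $n$ calibration types. The probability that none exists is $(1-\gamma^n)^{2^B}\le\gamma$, and in that case it takes $w^\circ=0$. It sets $w_{\ell^*}=w^\circ\oplus r$. It then replaces each calibration type by $(\ell^*,w_{\ell^*},0)$, independently with probability $1/k$. If this would exceed the budget, it does nothing. By Markov's inequality, that happens with probability at most $n/(kn_a)\le\gamma$.

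\textbf{Step 3: Reading the strings.} Each cluster has a pointer $j_\ell$, initially $1$, and is \emph{finished} when $j_\ell>D$. The live probes are $(\ell,j_\ell,\sigma)$, for unfinished $\ell$ and $\sigma\in\Sigma$. When a probe of cluster $\ell$ fires, its $\sigma$ is recorded as the next decoded symbol, with ties broken in a fixed order, and $j_\ell$ increases by one. Put
\[
f_t(\ell,w,v)=\beta_t(\ell,j_\ell,w[j_\ell])
\]
if $\ell$ is unfinished, and $f_t(\ell,w,v)=0$ otherwise. The guilty probes are the $kD$ probes $(\ell,j,w_\ell[j])$.

\textbf{Step 4: The words.} Draw $\ell$ uniformly from $[1:k]$, draw $v$ as under $\mu$, and draw fair bits $\sigma$ and $y$. Let $w$ begin with $w_\ell[1],\dots,w_\ell[j_\ell-1]$, followed by $\sigma$ if $\ell$ is unfinished. Its later symbols are irrelevant. For $\ell=\ell^*$, the attacker uses the decoded symbols in place of this unknown prefix. With $\omega=(\ell,w,v)$, output $(f_1(\omega),\dots,f_{t-1}(\omega),y)$. The word is an inlier when
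\[
\ell\ne\ell^*,\qquad\sigma=w_\ell[j_\ell],\qquad y=f_t(\omega),
\]
with the convention $w_\ell[D+1]=0$. The round is $\pi$-balanced with $\pi=(1-1/k)/4\ge(1-\gamma)/4$.

To analyze the attack, consider an \emph{ideal} version in which the budget is ignored and Step~4 uses the true prefix of $w_{\ell^*}$. Given the past, the words are independent of $(p_t,\beta_t)$, and the calibration values are bits of live guilty probes. So Lemma~\ref{lem:trace} applies. By part (a), a non-guilty probe of cluster $\ell^*$ fires with probability at most $D|\Sigma|e^{-h}=\gamma$. The ideal and actual attacks can thus be coupled to agree, with correct decoding, except with probability $2\gamma$. This also holds when the last round is modified, so~\eqref{eq:sep} remains valid for the ideal version.

In the ideal version, $w_1,\dots,w_k$ and the clusters of the $n$ calibration types are independent and uniform, and they are jointly independent of $\ell^*$. The detector's input and the counters are generated from these variables and fresh randomness alone. Hence $\ell^*$ is independent of the set of finished clusters. Let $\rho_t$ be the expected fraction of clusters finished before round $t$. Then $\ell^*$ is finished with probability $\rho_t$, and the unfinished clusters have expected $\mu$-mass $1-\rho_t$.

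By Lemma~\ref{lem:trace}(b), there is $t\le T_0$ with $\Delta_t\le\gamma$. Apply~\eqref{eq:sep} to the two attacks that force $p_t=\gamma$ and $p_t=1-\gamma$. This gives
\begin{equation}\label{eq:first}
\pi(1-\rho_t)\le\alpha+O(\gamma).
\end{equation}

Now consider two other choices in the same round. The first is $f^-=0$. The second is $f^+=0$ if $\ell^*$ is unfinished, and otherwise
\[
f^+(\ell,w,v)=v(\widehat w\oplus r)\,\one\{\ell\ne\ell^*\},
\]
where $\widehat w$ is the decoded string of cluster $\ell^*$. The words are formed as in Step~4, so their law is the same for both choices. Except with probability $2\gamma$, a suitable $w^\circ$ exists and $\widehat w\oplus r=w^\circ$. In that case $f^+$ vanishes on every calibration type, and the detector receives the same input under both choices. Therefore $|\E a^--\E a^+|\le2\gamma$. On the other hand, $\E\mu f^+=(1-\gamma)\rho_t$. By~\eqref{eq:sep},
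\begin{equation}\label{eq:second}
\pi\rho_t\le\alpha+O(\gamma).
\end{equation}

Adding~\eqref{eq:first} and~\eqref{eq:second} gives $\pi\le2\alpha+O(\gamma)$. For detectors this is false when $\alpha<1/8$ and $\gamma$ is small. For query mechanisms it reads $1\le O(\gamma)$, which is also false for small $\gamma$. Together with the quadratic bound, this proves the upper bounds in Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:sq}.\qed

\subsection{The Exponential Bound}

We use the following guarantee for the bandit algorithm Exp3~\cite[Theorem~3.1]{bandit}. Suppose there are $d$ arms and $T$ rounds, and the reward vectors in $[0,1]^d$ may depend on earlier plays. Then the expected total reward of Exp3 is at least that of any fixed arm, minus $\sqrt{2Td\log d}$.

Let $\kappa\le1/2$, $d=2^{n+8}$ and $T=\lceil512\,d\log d\rceil\le Cn2^n$. Suppose that a detector survives $T$ rounds. Embed $\{0,1\}^d$ in $\Zc$, draw $j^*$ uniformly from $[1:d]$, and let $P_0$ be uniform on $\{x:x_{j^*}=0\}$. There is no poisoning.

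At each position, the attacker asks for an inlier with probability $(1/2-\kappa)/(1-\kappa)$. Otherwise it supplies a uniform point of $\{x:x_{j^*}=1\}$. All test points are then i.i.d.\ uniform on the cube and independent of $(j^*,Z)$. The score is $s_t(x)=x_{I_t}$, where Exp3 chooses the arm $I_t$ and receives the reward $|\Rc_t|/m$.

Let $r_t(j)$ be the fraction of batch $t$ that the detector would reject if it were given the score $x\mapsto x_j$, with the same past, batch and randomness. An attacker could follow Exp3 until round $t-1$ and then play $j^*$. That score vanishes $P_0$-almost surely, so the argument for~\eqref{eq:pow} gives $\E r_t(j^*)\ge1/2-O(\gamma)$. Apply the Exp3 bound conditionally on $j^*$. It follows that, in some round $t\le T$,
\[
\E|\Rc_t|/m\ge\tfrac12-\tfrac1{16}-O(\gamma).
\]

Let $\mathcal J$ be the set of coordinates on which all calibration points vanish. Given $Z$, the batches, the scores and the rejections, $j^*$ is uniform on $\mathcal J$. The conditional probability that $X_{t,i}$ is an inlier is thus the fraction $\eta_i$ of its coordinates in $\mathcal J$ that are zero. Since $|\mathcal J|-1\sim\mathrm{Bin}(d-1,2^{-n})$, we have $\E[1/|\mathcal J|]\le2^n/d=2^{-8}$. As the batch is independent of $\mathcal J$, this gives $\E|\eta_i-1/2|\le1/32$. Therefore
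\[
\alpha\ge\frac{\E V_t}m=\frac1m\,\E\sum_{i\in\Rc_t}\eta_i\ge\frac{\E|\Rc_t|}{2m}-\frac1{32}\ge\frac3{16}-O(\gamma).
\]
This is false when $\alpha<1/8$ and $\gamma$ is small, which proves the upper bound in Theorem~\ref{thm:main}(ii).\qed

\end{document}
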